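\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\thresh}{\lambda_{\mathrm{thresh}}}
\newcommand{\Phat}{\hat{P}}
\newcommand{\Ghat}{\hat{G}}
\newcommand{\Dhat}{\hat{D}}
\newcommand{\Lhat}{\hat{\Lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}

\title{Correlated-PCA: A Short Proof of the Cluster-EVD Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlated-PCA is the problem of estimating a principal subspace when the noise depends on the data. Vaswani and Guo (2016) proposed an algorithm for it, cluster-EVD, that builds the estimate in rounds, using a new batch of samples in each. We give a short proof of their main theorem, with its hypotheses and constants unchanged. The proof rests on a telescoping identity: the vectors found in all the rounds are exact eigenvectors of one matrix that is close to the true covariance. As a result, there is no need to identify the eigenvalue clusters or to carry subspace errors from round to round. The only outside tools are Weyl's inequality and one application of matrix Bernstein.
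\end{abstract}

\section{Introduction}

Principal Components Analysis (PCA) looks for the low-dimensional subspace near which a set of observed vectors lies. The usual estimate, {\em simple EVD}, comes from the eigenvalue decomposition (EVD) of the sample covariance. Vaswani and Guo \cite{vg} analyzed it for noise that is a time-varying linear function of the data, a setting they named correlated-PCA. Their conditions for simple EVD deteriorate quadratically with the condition number $f$ of the data covariance. Their main result \cite[Theorem 3.3]{vg} shows that a block deflation method, {\em cluster-EVD}, works under conditions that depend more mildly on $f$.

The proof in \cite[Sections 9--11]{vg} is an induction on the subspace errors of the clusters. Each step conditions on the earlier batches, splits the true basis into three parts, forms a comparison matrix from a QR decomposition, and invokes an eight-part concentration lemma. It then argues that the current cluster is found exactly, and applies the $\sin\theta$ theorem \cite{dk}.

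{\bf Contributions. }
(1) We prove the same theorem without any of these devices. One concentration bound, which does not refer to the algorithm, is followed by a short deterministic argument.
(2) The argument gives somewhat more than the theorem states. It needs no gap between clusters, and a smaller batch suffices. It also covers instances in which the estimated clusters differ from the true ones. The hypotheses of the theorem allow such instances, but the original proof does not treat them (Sec.~\ref{discuss}).

The closest later work is by Vaswani and Narayanamurthy \cite{vn1,vn2,nv}, who shortened and sharpened the analysis of simple EVD. An improved bound for cluster-EVD, still with a gap condition, is announced without proof in the conclusions of \cite{vn1}. We know of no proof of the cluster-EVD theorem other than the one in \cite{vg}. Earlier forms of the algorithm appear in \cite{qiu,zhan}. That deflation can be analyzed without eigenvalue gaps is known from \cite{lazy,blackbox}, which work with an approximate top-eigenvector oracle. The ideas that we borrow are listed in Sec.~\ref{discuss}.

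{\bf Notation. }
A prime denotes transpose, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the positive semi-definite (p.s.d.) order, and $\lambda_i(A)$ is the $i$-th largest eigenvalue of a symmetric matrix $A$. A {\em basis matrix} has orthonormal columns. The subspace error between two basis matrices is
\[
\SE(\Phat,P):=\|(I-\Phat\Phat')P\|.
\]

\subsection{Correlated-PCA: Problem Definition}

The model is that of \cite{vg}. For an unknown $n\times r$ basis matrix $P$ with $r<n$, we observe
\begin{equation}\label{model}
y_t=\ell_t+w_t,\qquad \ell_t=Pa_t,\qquad w_t=M_t\ell_t,\qquad t=1,2,\dots,
\end{equation}
and want to recover $\range(P)$. The matrices $M_t$ are unknown and deterministic. Time is cut into batches $\J_k:=\{(k-1)\alpha+1,\dots,k\alpha\}$, with sample covariances
\[
D_k:=\frac1\alpha\sum_{t\in\J_k}y_ty_t'.
\]

\begin{assumption}\label{as_data}
The $a_t$ are independent, with mean zero and covariance $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, where $\lambda_1\ge\dots\ge\lambda_r>0$. Almost surely, $(a_t)_j^2\le\eta\lambda_j$ for all $t$ and $j$.
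\end{assumption}

Taking expectations shows that $\eta\ge1$. Write $\Sigma:=P\Lambda P'$, $\lambda^-:=\lambda_r$ and $f:=\lambda_1/\lambda_r$, and put $\lambda_j:=0$ for all $j>r$.

\begin{assumption}\label{as_noise}
There are factorizations $M_t=M_{2,t}M_{1,t}$ with $\|M_{1,t}P\|\le q<1$ and $\|M_{2,t}\|\le1$, and a number $\beta<\alpha$, such that for each batch and all p.s.d.\ matrices $A_t$,
\[
\Big\|\frac1\alpha\sum_{t\in\J_k}M_{2,t}A_tM_{2,t}'\Big\|\le\frac\beta\alpha\max_{t\in\J_k}\|A_t\|.
\]
\end{assumption}

In \cite{vg} this inequality is displayed for the first batch and applied to every batch. As in \cite{vn1}, only the case $A_t=I$ will be used.

\section{Simple EVD}

Our subject is cluster-EVD, but the other guarantee of \cite{vg} follows from the same concentration bound in a few lines, so we include it.

\begin{theorem}[simple-EVD result; {\cite[Theorem 2.1]{vg}}]\label{thm_evd}
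Let $0<r\zeta\le0.01$. Suppose that \eqref{model} and Assumptions \ref{as_data} and \ref{as_noise} hold with
\[
\alpha\ge\frac{32}{0.01^2}\,\eta^2\,\frac{11r^2\log n}{(r\zeta)^2}\,f^2,
\qquad
\frac\beta\alpha\le\Big(\frac{1-r\zeta}{2}\Big)^2\min\Big(\frac{(r\zeta)^2}{4.1(qf)^2},\frac{r\zeta}{q^2f}\Big).
\]
Let $\Phat$ consist of the eigenvectors of $D_1$ whose eigenvalues exceed $0.95\lambda^-$. Then $\SE(\Phat,P)\le r\zeta$ with probability at least $1-2n^{-10}$.
\end{theorem}

{\em Proof: } See Sec.~\ref{pf_evd}. (The probability stated in \cite{vg} is $1-6n^{-10}$.)

\section{Cluster-EVD}

\subsection{Clustering assumption}

\begin{definition}[$g$-condition-number partition]
For $g\ge1$, divide $\{1,\dots,r\}$ into consecutive blocks $\cG_1,\dots,\cG_\vartheta$ as follows. If $i$ is the first index not yet assigned, the next block consists of all $j\in\{i,\dots,r\}$ with $\lambda_i/\lambda_j\le g$. Let $r_k:=|\cG_k|$, $d_k:=r_1+\dots+r_k$, and $\chi:=\max_k\lambda_{d_k+1}/\lambda_{d_k}$.
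\end{definition}

\begin{assumption}\label{as_clust}
Numbers $1\le g^+<f$ and $0\le\chi^+<1$ are given, and for some $g\in[1,g^+]$ the above partition has $\chi\le\chi^+$.
\end{assumption}

Since $f>1$, this assumption implies $r\ge2$.

\subsection{Cluster-EVD algorithm}

Algorithm \ref{algo} is the algorithm of \cite{vg}. Each round projects a new batch away from the directions already found. It then collects eigenvectors from the top, until the eigenvalues have dropped by more than a factor $\hat g$ or have fallen below $\thresh$.

\begin{algorithm}[ht]
\caption{Cluster-EVD, with parameters $\alpha$, $\hat g$, $\thresh$}\label{algo}
Start with $\Psi_1=I$. For $k=1,2,\dots$:
\begin{enumerate}
\item Form $\Dhat_k=\Psi_kD_k\Psi_k$.
\item Let $\hat r_k$ be the number of eigenvalues of $\Dhat_k$ that are at least $\max(\lambda_1(\Dhat_k)/\hat g,\ \thresh)$. Put these eigenvalues in a diagonal matrix $\Lhat_k$, and orthonormal eigenvectors for them in $\Ghat_k$.
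\item Set $\Psi_{k+1}=\Psi_k-\Ghat_k\Ghat_k'$.
\item If $\lambda_{\hat r_k+1}(\Dhat_k)<\thresh$, stop and return $\Phat=[\Ghat_1,\dots,\Ghat_k]$.
\end{enumerate}
\end{algorithm}

\subsection{Main result}

\begin{theorem}[cluster-EVD result; {\cite[Theorem 3.3]{vg}}]\label{thm_main}
Let $\zeta>0$ satisfy $r^2\zeta\le0.0001$ and $r^2\zeta f\le0.01$. Assume \eqref{model} and the following.
\begin{enumerate}
\item Assumptions \ref{as_data} and \ref{as_clust} hold, with
$\chi^+\le\min\big(1-r\zeta-\frac{0.08}{0.25},\ \frac{g^+-0.0001}{1.01g^++0.0001}-0.0001\big)$.

\item Assumption \ref{as_noise} holds and, for $k=1,\dots,\vartheta$,
\[
\frac\beta\alpha\le\Big(\frac{1-r\zeta-\chi^+}{2}\Big)^2\min\Big(\frac{(r_k\zeta)^2}{4.1(qg^+)^2},\frac{r_k\zeta}{q^2f}\Big).
\]

\item The parameters are $\hat g=1.01g^++0.0001$, $\thresh=0.95\lambda^-$ and $\alpha\ge\alpha_0$, where
\begin{align*}
\alpha_0:={}&\frac{32\cdot16}{0.01^2}\,\eta^2\,\frac{r^2(11\log n+\log\vartheta)}{(r\zeta)^2}\\
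&\times\max\Big(g^+,\ qg^+,\ q^2f,\ q(r\zeta)f,\ (r\zeta)^2f,\ q\sqrt{fg^+},\ (r\zeta)\sqrt{fg^+}\Big)^2.
\end{align*}
\end{enumerate}
Then, with probability at least $1-2n^{-10}$, Algorithm \ref{algo} stops within $\vartheta$ rounds and returns an $n\times r$ basis matrix $\Phat$ with $\SE(\Phat,P)\le r\zeta$.
\end{theorem}

{\em Proof: } See Sec.~\ref{pf_main}. (The probability stated in \cite{vg} is $1-12n^{-10}$.)

\section{Discussion}\label{discuss}

{\bf What the proof uses. }
Put
\begin{equation}\label{abbrev}
\eps:=r\zeta,\qquad \rho:=q\sqrt{\beta/\alpha},\qquad h:=\max(1,q^2f).
\end{equation}
The conditions on $\beta$ and $\alpha$ in Theorem \ref{thm_main} enter only through their consequences
\begin{equation}\label{used}
\rho\le\frac{\eps}{4\vartheta},\qquad
\rho^2f\le\frac{\eps}{4\vartheta},\qquad
\alpha\ge5\cdot10^4\,\frac{\eta\,r\vartheta\,h^2}{\eps^2}\,(11\log n+\log\vartheta).
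\end{equation}
To get the first two, apply condition 2 to the smallest cluster, for which $r_k\zeta\le\eps/\vartheta$, and bound the squared prefactor by $1/4$. The third follows from $\alpha\ge\alpha_0$, because $\eta\ge1$, $\vartheta\le r$ and $h\le\max(g^+,q^2f)$. The gap $\chi$ plays no further part. So the conclusion holds without a gap, and with a batch size that is linear in $r$ for fixed $\eps$, $h$ and $\vartheta$.

{\bf Comparison with the original proof. }
The proof in \cite{vg} passes through the claim that $\hat r_k=r_k$ for all $k$. The lemma giving this claim sets $\hat g$ according to the condition number of the current cluster, whereas the theorem sets it according to $g^+$. With the latter choice the claim can fail. Take $M_t=0$, eigenvalues $(4.02,\,2,\,1)$, $g=g^+=2$ and $\chi^+=1/2$. The clusters are $\{1\}$ and $\{2,3\}$. However, $\lambda_1/\lambda_2=2.01<2.0201=\hat g$, so for large $\alpha$ the first round keeps two eigenvectors with high probability. We show only that $\hat r_1+\dots+\hat r_k\ge r_1+\dots+r_k$, which is easier and is all that is needed.

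{\bf Comparison with other results and techniques. }
The simple-EVD bounds of \cite{vn1,vn2,nv} need $\rho f=O(\eps)$ to reach error $\eps$. Theorem \ref{thm_main} does not assume this, so it is not obtained by applying those bounds in each round.

Several of our ingredients are known. The Cauchy--Schwarz bound on the mean of the data-noise term comes from \cite{vg}. Replacing matrix Hoeffding by matrix Bernstein was suggested there, and carried out for simple EVD in \cite{vn1}. Whitening by a regularized covariance before applying Bernstein is standard in the analysis of ridge regression \cite{hkz}. Regarding the output of deflation as exact for a nearby matrix is the viewpoint of backward error analysis \cite{parlett,llb}. Our addition is to build that matrix out of the different batches, in \eqref{stitch}, and to use it to bound the error of all rounds at once.

\section{Conclusions and Future Work}

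The cluster-EVD guarantee follows from one concentration bound, a count of eigenvalues, and a telescoping identity. The condition $r^2\zeta f\le0.01$ is used once, to make the accumulated perturbation small compared with $\lambda^-$. We have not determined how far it can be relaxed.

\clearpage
\noindent{\bf\Large Supplementary Material}

\medskip\noindent
Rescaling the data, we assume from now on that $\lambda^-=1$. Then $\|\Sigma\|=f$, $\|\Lambda^{-1}\|=1$ and $\thresh=0.95$. We write $H_k:=D_k-\Sigma$ and use $\eps,\rho,h$ from \eqref{abbrev}. Note that $1\le h\le f$.

\section{Proof of Theorem \ref{thm_evd}}\label{pf_evd}

\subsection{Tools for both theorems}

We use two published results.

{\em Weyl's inequality.} For symmetric $A$ and $B$, $|\lambda_i(A)-\lambda_i(B)|\le\|A-B\|$ for all $i$.

{\em Matrix Bernstein} (\cite[Theorem 1.4]{tropp}, applied to $\pm Z_t$). If $Z_t$ are independent, zero mean, symmetric $n\times n$ matrices with $\|Z_t\|\le R$ almost surely and $\|\sum_t\E Z_t^2\|\le v$, then for $u>0$,
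\[
\mathbb P\Big(\Big\|\sum_tZ_t\Big\|\ge u\Big)\le2n\exp\Big(-\frac{u^2}{2v+2Ru/3}\Big).
\]

The next lemma is the only probabilistic step. It is proved in Sec.~\ref{pf_bern}.

\begin{lem}\label{lem_bern}
Let Assumptions \ref{as_data} and \ref{as_noise} hold, and fix $k$ and $0<\kappa\le1$. With probability at least $1-2n\exp(-\alpha\kappa^2/(20\eta r))$, the bound
\begin{equation}\label{bilinear}
\|X'H_kY\|\le e(s):=2\rho s+\rho^2f+\kappa(s+h)
\end{equation}
holds simultaneously for all $s>0$ and all matrices $X,Y$ with $\|X\|,\|Y\|\le1$ and $\|\Sigma X\|,\|\Sigma Y\|\le s$. In particular, $\|H_k\|\le e(f)$.
\end{lem}

\subsection{Proof of Theorem \ref{thm_evd}}

The hypotheses give $\rho f\le\eps/4$ and $\rho^2f\le\eps/4$. For $\kappa=\eps/(50f)$ they also give $\alpha\kappa^2/(20\eta r)\ge11\log n$. So, with probability at least $1-2n^{-10}$, $\|H_1\|\le e(f)\le0.79\eps<0.01$. Let $\Psi=I-\Phat\Phat'$, which commutes with $D_1$. By Weyl's inequality, $\Phat$ has $r$ columns and $\|\Psi D_1\|\le\|H_1\|$. As in the usual proof of the $\sin\theta$ theorem, write
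\[
\Psi P\Lambda=\Psi\Sigma P=(\Psi D_1)\Psi P-\Psi H_1P.
\]
Thus $\|\Psi P\|\le0.01\|\Psi P\|+0.79\eps$, and so $\|\Psi P\|\le\eps$. \qed

\section{Proof of Theorem \ref{thm_main}}\label{pf_main}

\subsection{Overall idea}

We use \eqref{bilinear} at two values of $s$. At $s=f$ it says that each $D_k$ is close to $\Sigma$ on the scale of $\lambda^-$. This is too coarse to give error $\eps$, but it shows that the algorithm returns $r$ vectors within $\vartheta$ rounds. It also shows that the final projector, and the computed eigenvectors scaled by their inverse eigenvalues, qualify as $X$ and $Y$ at $s=1$. The much smaller bound $e(1)$ then controls the subspace error. Since \eqref{bilinear} is uniform in $X$ and $Y$, it does not matter that these matrices depend on the data.

\subsection{Main lemmas}

Both statements here are deterministic.

\begin{fact}\label{fact_round}
After any round $k$ of Algorithm \ref{algo}, $[\Ghat_1,\dots,\Ghat_k]$ is a basis matrix, $\Psi_{k+1}$ is the orthogonal projector onto the complement of its range, and
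\begin{align}
\Psi_kD_k\Psi_k&=\Ghat_k\Lhat_k\Ghat_k'+\Psi_{k+1}D_k\Psi_{k+1},\label{split}\\
\Psi_{k+1}D_k\Ghat_k&=0.\label{kill}
\end{align}
\end{fact}

\begin{proof}
By induction, $\Psi_k$ projects onto the complement of the earlier blocks. The columns of $\Ghat_k$ are eigenvectors of $\Psi_kD_k\Psi_k$ with positive eigenvalues, so $\Psi_k\Ghat_k=\Ghat_k$. This gives the first two claims. It also gives $\Psi_{k+1}=Q\Psi_k=\Psi_kQ$, where $Q=I-\Ghat_k\Ghat_k'$. Hence $\Psi_{k+1}D_k\Psi_{k+1}=Q\Dhat_kQ=\Dhat_k-\Ghat_k\Lhat_k\Ghat_k'$ and $\Psi_{k+1}D_k\Ghat_k=Q\Dhat_k\Ghat_k=0$.
\end{proof}

\begin{lem}\label{lem_count}
In the setting of Theorem \ref{thm_main}, suppose that $\|H_k\|\le\delta$ for all $k\le\vartheta$, where $(2\vartheta-1)\delta\le0.005$. Then the algorithm stops within $\vartheta$ rounds and $\Phat$ has exactly $r$ columns.
\end{lem}

\begin{proof}
Let $m_k:=\hat r_1+\dots+\hat r_k$ and $m_0=d_0=0$. We show by induction that, if round $k$ is reached, then $k\le\vartheta$ and
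\begin{equation}\label{track}
d_{k-1}\le m_{k-1}<r,\qquad
|\lambda_i(\Dhat_k)-\lambda_{m_{k-1}+i}|\le(2k-1)\delta\quad\text{for all }i.
\end{equation}
For $k=1$ this is Weyl's inequality. Assume it for $k$. The first $r-m_{k-1}$ eigenvalues of $\Dhat_k$ are then at least $0.995$, and the others are at most $0.005$. So $m_k\le r$, and the algorithm stops in round $k$ if and only if $m_k=r$.

Next, $m_k\ge d_k$. This is clear if $m_{k-1}\ge d_k$. Otherwise both $m_{k-1}+1$ and $d_k$ lie in $\cG_k$. Since $\lambda_{d_k}\ge1$ and $g^+\ge1$,
\[
\frac{\lambda_1(\Dhat_k)}{\lambda_{d_k-m_{k-1}}(\Dhat_k)}
\le\frac{g^+\lambda_{d_k}+0.005}{\lambda_{d_k}-0.005}
\le\frac{g^++0.005}{0.995}\le1.01g^++0.0001=\hat g,
\]
so round $k$ keeps at least $d_k-m_{k-1}$ eigenvectors.

If the algorithm continues, then $d_k\le m_k<r=d_\vartheta$, so $k+1\le\vartheta$. By \eqref{split}, the eigenvalues of $\Psi_{k+1}D_k\Psi_{k+1}$ are those of $\Dhat_k$ with the first $\hat r_k$ deleted and zeros appended. This matrix is within $\|D_{k+1}-D_k\|\le2\delta$ of $\Dhat_{k+1}$. Weyl's inequality now gives \eqref{track} for $k+1$.
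\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

{\em Step 1: the event. }
Take $\kappa=\eps/(50h\sqrt\vartheta)$. By \eqref{used}, $\alpha\kappa^2/(20\eta r)\ge11\log n+\log\vartheta$. By Lemma \ref{lem_bern} and a union bound, \eqref{bilinear} holds for all $k\le\vartheta$ with probability at least $1-2n^{-10}$. We work on this event. From \eqref{used} and $1\le h\le f$,
\begin{equation}\label{twoscales}
e(1)\le\frac{0.79\,\eps}{\sqrt\vartheta},\qquad
\delta:=e(f)\le\frac{\eps f}{2\vartheta}+\frac{\eps}{4\vartheta}+\frac{\eps f}{25}.
\end{equation}
The conditions on $\zeta$ give $\eps f\le0.01/r$ and $\eps\le0.0001$. Using $\vartheta\le r$ and $r\ge2$,
\[
(2\vartheta-1)\delta\le\Big(1-\frac1{2r}\Big)\frac{0.01}{r}+\frac\eps2+\frac{0.02}{25}
\le0.00375+0.00005+0.0008<0.005.
\]
By Lemma \ref{lem_count}, the algorithm stops in some round $K\le\vartheta$, and $\Phat$ is an $n\times r$ basis matrix. Let $\Psi:=\Psi_{K+1}=I-\Phat\Phat'$ and $\Lhat:=\operatorname{diag}(\Lhat_1,\dots,\Lhat_K)$.

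\medskip
{\em Step 2: one matrix for all rounds. }
Summing \eqref{split} over $k=1,\dots,K$ gives
\begin{equation}\label{stitch}
\tilde D:=\Phat\Lhat\Phat'+\Psi D_K\Psi=D_1+\sum_{k=2}^K\Psi_k(D_k-D_{k-1})\Psi_k.
\end{equation}
The right side shows that $\|\tilde D-\Sigma\|\le(2K-1)\delta\le0.005$. The left side shows that $\tilde D\Phat=\Phat\Lhat$ and that $\|\tilde D\Psi\|=\|\Psi D_K\Psi\|=\lambda_{\hat r_K+1}(\Dhat_K)<0.95$, by the stopping rule. Define
\[
V:=0.95\,\Phat\Lhat^{-1}=[V_1,\dots,V_K],\qquad V_k=0.95\,\Ghat_k\Lhat_k^{-1}.
\]
Every kept eigenvalue is at least $0.95$, so $\|V\|\le1$. Also $\tilde DV=0.95\Phat$. Replacing $\tilde D$ by $\Sigma$, we obtain
\begin{equation}\label{tame}
\|\Sigma\Psi\|\le1,\qquad\text{and all $r$ singular values of $\Sigma V$ lie in }[0.9,\,1].
\end{equation}

{\em Step 3: the subspace error. }
We have $\Sigma V=PT$ with the $r\times r$ matrix $T=\Lambda P'V$, and $\|T^{-1}\|\le1/0.9$ by \eqref{tame}. Since $\Psi=\Psi\Psi_{k+1}$, \eqref{kill} gives $\Psi D_kV_k=0$, that is, $\Psi\Sigma V_k=-\Psi H_kV_k$. Therefore
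\[
\Psi P=\Psi\Sigma V\,T^{-1}=-[\Psi H_1V_1,\dots,\Psi H_KV_K]\,T^{-1}.
\]
By \eqref{tame}, the bound \eqref{bilinear} applies with $X=\Psi$, $Y=V_k$ and $s=1$. So each of the $K$ blocks has norm at most $e(1)$, and the block row has norm at most $\sqrt K\,e(1)$. With \eqref{twoscales},
\[
\SE(\Phat,P)=\|\Psi P\|\le\frac{\sqrt\vartheta\,e(1)}{0.9}\le\frac{0.79}{0.9}\,\eps<r\zeta.
\]
This proves the theorem. \qed

\section{Proof of the concentration lemma, Lemma \ref{lem_bern}}\label{pf_bern}

All sums run over $t\in\J_k$. We split $H_k$ into its mean and its fluctuation.

\medskip
{\em The mean. }
By \eqref{model}, $\E H_k=N\Sigma+\Sigma N'+W$, where
\[
N:=\frac1\alpha\sum_tM_tPP',\qquad W:=\frac1\alpha\sum_tM_t\Sigma M_t'.
\]
For a unit vector $x$, Assumption \ref{as_noise} with $A_t=I$ gives
\[
\frac1\alpha\sum_t\|P'M_t'x\|^2\le\frac{q^2}{\alpha}\sum_t\|M_{2,t}'x\|^2\le\rho^2.
\]
Hence $\|N'x\|\le\rho$ by Cauchy--Schwarz, and $0\le x'Wx\le\rho^2f$. So $\|N\|\le\rho$ and $\|W\|\le\rho^2f$. For $X,Y$ as in the lemma, it follows that
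\begin{equation}\label{mean}
\|X'(\E H_k)Y\|\le2\rho s+\rho^2f.
\end{equation}

{\em The fluctuation. }
Let $S:=\Sigma+hI$ and $z_t:=S^{-1/2}y_t$. Since $h\ge q^2f$,
\[
\|S^{-1/2}\ell_t\|^2=\sum_{j=1}^r\frac{(a_t)_j^2}{\lambda_j+h}\le\eta r,
\qquad
\|S^{-1/2}w_t\|^2\le\frac{q^2\|a_t\|^2}{h}\le\eta r,
\]
and $\E y_ty_t'\preceq2\,\E\ell_t\ell_t'+2\,\E w_tw_t'\preceq2\Sigma+2q^2fI\preceq2S$. Thus $\|z_t\|^2\le4\eta r$ and $\E z_tz_t'\preceq2I$.

The matrices $Z_t:=z_tz_t'-\E z_tz_t'$ are independent with mean zero. Each is a difference of two p.s.d.\ matrices of norm at most $4\eta r$, so $\|Z_t\|\le4\eta r$. Also $\E Z_t^2\preceq\E[\|z_t\|^2z_tz_t']\preceq8\eta rI$. By matrix Bernstein with $u=\alpha\kappa$, the average $\Delta:=\frac1\alpha\sum_tZ_t$ satisfies $\|\Delta\|\le\kappa$, except with probability at most
\[
2n\exp\Big(-\frac{\alpha\kappa^2}{\eta r(16+8\kappa/3)}\Big)\le2n\exp\Big(-\frac{\alpha\kappa^2}{20\eta r}\Big).
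\]
Now $H_k-\E H_k=S^{1/2}\Delta S^{1/2}$. For $X$ as in the lemma, $\|S^{1/2}X\|^2=\|X'\Sigma X+hX'X\|\le s+h$, and likewise for $Y$. So, on the single event $\|\Delta\|\le\kappa$,
\[
\|X'(H_k-\E H_k)Y\|\le\kappa(s+h)
\]
for all such $s$, $X$ and $Y$. Adding \eqref{mean} gives \eqref{bilinear}. The last claim is the case $X=Y=I$, $s=f$. \qed

\end{document}
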